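# Explicit Improvements on Thresholding and Posterior Mode Estimators

Claude

*Autonomous unpublished manuscript*

Under Gaussian noise of known variance and squared error loss, an estimator that is not generalized Bayes is inadmissible. This applies to hard and soft thresholding, best subset selection, the lasso and every Subbotin(λ, ν) posterior mode with ν ∈ [0, 1]. The classical proof does not exhibit a better estimator.

We make the result constructive. Every locally bounded estimator of finite risk that is not generalized Bayes has a certificate of this fact, built on finitely many segments. A closed formula turns the certificate into a correction that vanishes outside a compact set and strictly lowers the risk at every mean.

For Subbotin posterior modes five points suffice, for every design with unit-norm columns. If ν < 1 and the smallest eigenvalue of the Gram matrix exceeds ν/2, the prediction risk drops by a multiple of the Dirac term in the extended Stein formula. For a full-rank lasso it drops by a constant factor at every coefficient vector. These constants depend on the hyperparameters and the extreme eigenvalues, but not on the dimensions. For hard thresholding at a large threshold, we find the best possible constant.

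Keywords: admissibility, best subset selection, complete class theorem, degrees of freedom, Hankel form, lasso, ℓ_ν-penalized least squares, Stein unbiased risk estimate, threshold.

## 1 Introduction

### 1.1 Background

We observe $Y\sim \mathrm N(\mu,I_N)$ and measure an estimator $f$ by its risk $R(f,\mu)=\mathrm E_\mu\|f(Y)-\mu\|^2$. Given an $N\times P$ matrix $X$, the Subbotin(λ, ν) posterior mode is $f=X\hat\alpha$, where

$$\hat\alpha(y)\in\arg\min_\alpha\ \tfrac12\|y-X\alpha\|^2+\lambda\sum_{j=1}^P|\alpha_j|^\nu . \tag{1}$$

Here $\lambda>0$, $\nu\in[0,1]$, $|a|^0=1_{\{a\ne0\}}$, and ties are broken measurably. The endpoints $\nu=0$ and $\nu=1$ are best subset selection and the lasso.

In the canonical model $X=I$, the rule thresholds each coordinate at $\pm\varphi$, where it jumps by $\kappa$. For $\nu<1$,

$$\kappa=\{2\lambda(1-\nu)\}^{1/(2-\nu)},\qquad \varphi=\kappa+\lambda\nu\kappa^{\nu-1}=\frac{2-\nu}{2(1-\nu)}\,\kappa ,$$

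while $\kappa=0$ and $\varphi=\lambda$ for $\nu=1$. Write $\phi$ for the standard Gaussian density in any dimension. Sardy (2009) showed that the jumps add a Dirac term $2J$ to the risk formula of Stein (1981), with

$$J(\alpha)=\kappa\sum_{n=1}^N\{\phi(\varphi-\alpha_n)+\phi(\varphi+\alpha_n)\}. \tag{2}$$

For $\nu=0$ this term is the bias of AIC, and $J$ is the search degrees of freedom of Tibshirani (2015). Mikkelsen and Hansen (2018) gave its form for general piecewise Lipschitz estimators. In these works $J$ serves to evaluate the risk. We ask whether it also measures a part of the risk that can be removed.

Some part can be removed. Admissible estimators are generalized Bayes, and therefore analytic (Sacks 1963; Brown 1971), whereas (1) vanishes near the origin. That argument proceeds by separation and compactness, and it produces no competitor.

Explicit competitors to nonsmooth estimators have been found case by case. Sclove, Morris and Radhakrishnan (1972) improved on pretest estimators based on $\|Y\|$ when $N\ge3$. Shao and Strawderman (1994, 1996) used specially designed oscillating perturbations to improve on the positive-part James–Stein rule and on the maximum likelihood estimator of a positive mean.

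Other ways of improving selection rules include stabilization by perturbing the data (Breiman 1996), firm shrinkage (Gao and Bruce 1997), empirical Bayes (Jiang and Zhang 2009) and ridge refitting of the lasso (Liu 2026). We know of no general construction that gives exact domination at every mean.

### 1.2 Proposal

We use the Dirac term as a means of construction. A correction with jumps contributes point masses to Stein's formula. When their weights are the coefficients of a squared exponential polynomial, their total contribution has one sign at every mean. The classical duality between squares and moments shows that such corrections reach every gradient estimator that is not generalized Bayes. Estimators that are not gradients are corrected along triangles.

Section 2.1 states this constructive form of the Sacks–Brown theorem, and Section 2.2 gives a quantitative five-point version. Section 3 treats (1) for general $X$ and relates the gain to the Dirac term. Section 4 draws consequences for best subset selection and the lasso. Section 5 finds the optimal gain for hard thresholding. We discuss limitations in Section 6 and give the longer proofs in the appendices.

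## 2 Improving an estimate in the canonical model

### 2.1 Certificates

Let $f:\mathbb R^N\to\mathbb R^N$ be Borel and locally bounded, with finite risk at every $\mu$. For bounded $h$, put

$$D(h,\mu)=R(f+h,\mu)-R(f,\mu)=\int\{\|h\|^2+2h\cdot(f-\mu)\}\,\phi(y-\mu)\,dy. \tag{3}$$

This quantity is convex in $h$.

We call $f$ *generalized Bayes* if $f=\nabla\log M$ almost everywhere, where $M(y)=\int e^{\mu\cdot y}Q(d\mu)$ is finite on $\mathbb R^N$ and $Q$ is a nonzero positive measure. Then $f$ is the posterior mean for the prior $e^{\|\mu\|^2/2}Q(d\mu)$.

Consider segments $x_k(s)=u_k+s(v_k-u_k)$, for $s\in[0,1]$ and $k=1,\dots,n$. Set

$$w_k(z,s)=\exp\Big\{-\int_0^s(v_k-u_k)\cdot f(z+x_k(s'))\,ds'\Big\}.$$

**Definition 1** *A certificate for $f$ consists of finitely many segments, a bounded Borel set $E$ of positive Lebesgue measure, and bounded Borel functions $b_k$ on $E$, such that for all $z\in E$ and $\mu\in\mathbb R^N$,*

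$$\sum_{k=1}^n b_k(z)\{w_k(z,1)e^{\mu\cdot v_k}-e^{\mu\cdot u_k}\}\ \ge\ \sum_{k=1}^n(e^{\mu\cdot u_k}+e^{\mu\cdot v_k}). \tag{4}$$

Extend each $b_k$ by zero outside $E$. Let $C$ be an upper bound for all the $|b_k|\,w_k\|v_k-u_k\|$. Let $\phi_0>0$ be the infimum of $\phi(z+x_k(s))$ over $z\in E$, $s$ and $k$. The correction attached to the certificate is

$$h(y)=\frac{\phi_0}{nC^2\phi(y)}\sum_{k=1}^n(v_k-u_k)\int_0^1 b_k(y-x_k(s))\,w_k(y-x_k(s),s)\,ds. \tag{5}$$

**Theorem 1** *For a locally bounded Borel estimator $f$ of finite risk, the following are equivalent:*

*(a) $f$ is not generalized Bayes;*

*(b) $f$ has a certificate;*

*(c) some bounded, compactly supported $h$ satisfies $R(f+h,\mu)<R(f,\mu)$ for all $\mu$.*

*For any certificate, (5) is such an $h$.*

The proof is in Appendix A. It writes the certificate in closed form from one of two witnesses. The first is a triangle around whose translates $f$ has nonzero circulation. The second, when $f=\nabla\Psi$, is a negative value of a Hankel form $\sum_{i,j}a_ia_je^{\Psi(x_i+x_j)}$.

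### 2.2 The five-point correction

Let $N=1$, and write $\eta$ for the estimator and $\alpha$ for the mean. For a smooth, compactly supported correction $h$, Stein's unbiased estimate of (3) is $h^2+2h'+2h(\eta-t)$. Its integral against $q=\exp\int(\eta-t)\,dt$ equals $\int h^2q$. It therefore cannot be nonpositive everywhere unless $h=0$. Brown (1988) identified this kind of obstruction. We allow the estimate to change sign and control its expectation by a square.

Fix $B\ge1$, a center $t_0$ and a step $0<d\le1/(30B)$. Let $t_k=t_0+kd$ and $I=[t_{-2},t_2]$, and assume that $|\eta(t)-t|\le B$ on $I$. Define

$$\psi(t)=\int_{t_0}^t\{\eta(s)-\eta(t_0)\}\,ds,\qquad q(t)=\exp\int_{t_0}^t\{\eta(s)-s\}\,ds,$$

$$\gamma=-\sum_{k=-2}^2p_ke^{\psi(t_k)},\qquad (p_{-2},\dots,p_2)=(1,-4,6,-4,1).$$

Let $V=\sup_I|\eta-\eta(t_0)|$. Then $V\le3B$ and $|\psi(t_k)|\le|k|dV\le|k|/10$. Also $|\log q|\le1/15$ on $I$.

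**Property 1** *Suppose that $\gamma>0$, and let $\tau\in I$. Define*

$$S=\sum_{k=-2}^2p_ke^{\psi(t_k)}\delta_{t_k}+\frac\gamma2\,\delta_\tau+\frac{\gamma}{8d}\,1_I(t)\,dt,\qquad h(t)=-\frac{\gamma}{400d}\,\frac{S((-\infty,t])}{q(t)}. \tag{6}$$

*Then $h$ vanishes outside $I$, $|h|\le V$, and for all $\alpha$,*

$$D(h,\alpha)\le-\frac{\gamma^2}{500d}\,\phi(\tau-\alpha).$$

Proof: The measure $S$ has total mass zero, and its negative part has mass at most $8e^{0.1}<9$. So $h$ vanishes outside $I$, and $|hq|\le9\varepsilon$ with $\varepsilon=\gamma/(400d)$. Since $\gamma\le\sum|p_k||e^{\psi(t_k)}-1|\le15dV$, we get $|h|\le V$.

The function $\rho(t)=\phi(t-\alpha)/q(t)$ satisfies $\rho'=(\alpha-\eta)\rho$. Integration by parts in (3) gives

$$D(h,\alpha)=\int_I h^2q\rho\,dt-2\varepsilon\int\rho\,dS.$$

Put $a=\eta(t_0)$. Then $q(t)=e^{\psi(t)}\phi(t-a)/\phi(t_0-a)$, so the five point masses contribute

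$$\sum_kp_ke^{\psi(t_k)}\rho(t_k)=\phi(t_0-\alpha)\sum_kp_ke^{kd(\alpha-a)}=\phi(t_0-\alpha)\Big\{2\sinh\frac{d(\alpha-a)}2\Big\}^4\ge0 .$$

Moreover $h^2q\le87\varepsilon^2\le\varepsilon\gamma/(4d)$, so the uniform part of $S$ absorbs the quadratic term. What remains is at most $-\varepsilon\gamma\rho(\tau)$, which gives the bound. □

For small $d$, the correction is roughly proportional to $(-1,3,-3,1)$ on the four subintervals of $I$.

To evaluate $\gamma$, let $K(x)=\sum_kp_k(k-x)_+$. This function is even. It equals $3x-2$ on $[0,1]$ and $2-x$ on $[1,2]$, and it vanishes beyond. Suppose that $\eta$ has bounded variation on $I$. The inequalities $1+x\le e^x\le1+x+x^2$ for $|x|\le1$ give

$$\gamma\ \ge\ -d\int K\Big(\frac{t-t_0}d\Big)\,\eta(dt)-8d^2V^2, \tag{7}$$

where $\eta(dt)$ is the Stieltjes measure of $\eta$.

At any jump or kink of a piecewise $C^1$ rule, (7) is positive for small $d$, provided $t_0$ is placed at that point or one step to the appropriate side. Applied along lines, the correction thus also covers rules such as the positive-part James–Stein estimator and isotonic regression.

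In regression, jumps may lie arbitrarily close to one another. The next property needs no separation between them.

**Property 2** *Let $\eta$ be nondecreasing, with $|\eta(t)-t|\le B$ for all $t$, where $B\ge1$. Let $\kappa_\tau$ be its jump at $\tau$. The correction constructed below satisfies $|h|\le3B$ and, for all $\alpha$,*

$$D(h,\alpha)\le-c_0\sum_\tau\kappa_\tau\Big(\frac{\kappa_\tau}B\Big)^5\phi(\tau-\alpha),$$

*where $c_0>0$ is a universal constant.*

Proof: Fix a jump $\tau$. Put $d_i=8^{-i}/(400B)$, and let $V_i$ be the Stieltjes mass of $[\tau-2d_i,\tau+2d_i]$. Since $\kappa_\tau\le V_i\le3B$, there is a first $i\ge0$ with $V_{i+1}\ge V_i/2$. For this index $V_i\le2^{-i}V_0$, and hence $d_i\ge d_0\{\kappa_\tau/(3B)\}^3$.

Take $t_0=\tau$ and $d=d_i$. We have $K\le-5/4$ on $[-1/4,1/4]$ and $K\le1$ everywhere. The integral in (7) is therefore at most $V_i-\frac94V_{i+1}\le-V_i/8$. Since $d_iV_i\le1/128$, this gives $\gamma\ge d_iV_i/16$.

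Property 1 now provides $h_\tau$ with $D(h_\tau,\alpha)\le-3c_0\kappa_\tau^5B^{-4}\phi(\tau-\alpha)$, for a universal $c_0$. Set

$$h=\sum_\tau\frac{\kappa_\tau}{3B}\,h_\tau .$$

Only jumps within $2d_0$ of $t$ contribute to $h(t)$, and their weights sum to at most one. So $|h|\le 3B$ and $h^2\le\sum_\tau\kappa_\tau h_\tau^2/(3B)$. Summing the individual bounds in (3) proves the claim. □

## 3 Subbotin(λ, ν) posterior mode with a general design

### 3.1 Sections and the Dirac term

From now on the columns $x_1,\dots,x_P$ of $X$ have unit norm. Let $\Lambda_-$ and $\Lambda_+$ be the smallest and largest eigenvalues of $X^{\mathrm T}X$. We allow $P>N$, in which case $\Lambda_-=0$. Put $B=\max(1,\varphi)$.

The fit $f(y)=X\hat\alpha(y)$ is a subgradient of the convex function

$$y\mapsto\max_\alpha\Big\{y\cdot X\alpha-\tfrac12\|X\alpha\|^2-\lambda\sum_j|\alpha_j|^\nu\Big\}.$$

It is therefore a monotone map. Each $\hat\alpha_j$ solves a scalar problem when the other coefficients are held fixed. With $r=y-f(y)$, this gives

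$$|x_j\cdot r|\le\varphi,\qquad\text{and}\qquad|\hat\alpha_j|\ge\kappa,\quad x_j\cdot r=\lambda\nu\,\mathrm{sign}(\hat\alpha_j)|\hat\alpha_j|^{\nu-1}\quad\text{if }\hat\alpha_j\ne0. \tag{8}$$

For $z\perp x_j$, the section

$$\eta_{j,z}(t)=x_j\cdot f(z+tx_j)$$

is thus nondecreasing, and $|\eta_{j,z}(t)-t|\le B$ whatever the design.

The gradient of a convex function has locally bounded variation and a symmetric derivative. Hence $f$ has a rectifiable jump set $\mathcal J$, and its jump $\Delta=f^+-f^-$ is normal to $\mathcal J$. The part of the degrees of freedom carried by $\mathcal J$ is

$$J(\mu)=\int_{\mathcal J}\|\Delta\|\,\phi(y-\mu)\,d\mathcal H^{N-1}(y),$$

which reduces to (2) when $X=I$.

We use the slicing theorem for functions of bounded variation (Ambrosio, Fusco and Pallara 2000, Theorem 3.108). It says that, on almost every line of a given direction, the restriction of $f$ jumps exactly where the line meets $\mathcal J$, with one-sided limits $f^\pm$. Let $Z_j=Y-(x_j\cdot Y)x_j$. Together with the area formula, the theorem gives

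$$\mathrm E_\mu\sum_\tau\kappa_\tau^6\,\phi(\tau-x_j\cdot\mu)=\int_{\mathcal J}\frac{|x_j\cdot\Delta|^7}{\|\Delta\|}\,\phi(y-\mu)\,d\mathcal H^{N-1}(y), \tag{9}$$

where the sum runs over the jumps of $\eta_{j,Z_j}$.

### 3.2 The corrected estimate

Given uniformly bounded corrections $h_{j,z}$ of the sections, define

$$\tilde\alpha_j=\hat\alpha_j+\frac1{\Lambda_+}\,h_{j,Z_j}(x_j\cdot Y),\qquad \tilde f=X\tilde\alpha. \tag{10}$$

Our corrections depend measurably on $z$, because the jumps and level crossings of a measurable family of monotone functions can be enumerated measurably.

The variable $x_j\cdot Y$ is $\mathrm N(x_j\cdot\mu,1)$ and independent of $Z_j$. Also $\|\sum_jh_jx_j\|^2\le\Lambda_+\sum_jh_j^2$. Therefore

$$R(\tilde f,\mu)-R(f,\mu)\le\frac1{\Lambda_+}\sum_{j=1}^P\mathrm E_\mu\,D(h_{j,Z_j},x_j\cdot\mu), \tag{11}$$

where each $D$ refers to the corresponding section.

For $\nu<1$ we take $h_{j,z}$ from Property 2. For $\nu=1$ we apply Property 1 at a kink, as specified in Appendix B.

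**Theorem 2** *Let $X$ have unit-norm columns, and let $\lambda>0$.*

*(i) For all $N$, $P$ and $\nu\in[0,1]$, the estimate (10) satisfies $R(\tilde f,\mu)<R(f,\mu)$ for every $\mu\in\mathbb R^N$.*

*(ii) If $\nu<1$ and $\Lambda_->\nu/2$, then for every $\mu\in\mathbb R^N$,*

$$R(\tilde f,\mu)\le R(f,\mu)-c_0\,\frac{(\Lambda_--\nu/2)^7}{\Lambda_+}\Big(\frac\kappa B\Big)^5J(\mu).$$

The proof is in Appendix B. When $\varphi\ge1$ we have $\kappa/B\ge1-\nu$, so the bound is uniform in $\lambda$. In particular it holds at the universal threshold. If moreover $X=I$, the corrected rule differs from the mode only within $1/(200\varphi)$ of $\pm\varphi$, and it still thresholds.

## 4 The two endpoints

### 4.1 Best subset selection

For $\nu=0$, a fixed fraction of any risk above $2\lambda\|\alpha\|_0$ can be removed.

**Corollary 1** *Let $X$ have unit-norm columns and $\Lambda_->0$. Let $\nu=0$ and $\lambda\ge1$. Then for every $\mu=X\alpha$,*

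$$R(\tilde f,\mu)\le R(f,\mu)-\frac{c_0\Lambda_-^7}{2\Lambda_+}\,\{R(f,\mu)-2\lambda\|\alpha\|_0\}_+ .$$

Proof: On each of finitely many semialgebraic cells, $f$ is an orthogonal projection of rank $\|\hat\alpha\|_0$. Integration by parts gives $\mathrm E(Y-\mu)\cdot(f-\mu)=\mathrm E\|\hat\alpha\|_0+J(\mu)$, as in Mikkelsen and Hansen (2018). Comparing the objective (1) at $\hat\alpha$ and at $\alpha$ gives

$$(Y-\mu)\cdot(f-\mu)\ge\tfrac12\|f-\mu\|^2+\lambda(\|\hat\alpha\|_0-\|\alpha\|_0).$$

Hence $J(\mu)\ge R(f,\mu)/2-\lambda\|\alpha\|_0$. Since $\kappa=\varphi=B$, Theorem 2(ii) gives the result. □

### 4.2 The lasso

The lasso has no Dirac term, but its kinks also yield a gain. This gain can pay for a reduction of the bias of large coefficients, and the improvement then holds uniformly over the parameter space.

**Theorem 3** *Let $X$ have unit-norm columns and $\Lambda_->0$, and let $\nu=1$. With the corrections of Appendix C, the estimate (10) satisfies*

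$$R(\tilde f,X\alpha)\le(1-c)\,R(f,X\alpha)\qquad\text{for every }\alpha\in\mathbb R^P,$$

*where $c>0$ depends only on $\lambda$, $\Lambda_-$ and $\Lambda_+$.*

## 5 Asymptotic properties

The constant $c_0$ produced by the proof is very small. For hard thresholding we can determine the true one. Let $X=I$ and $\nu=0$. Let $c^*(\varphi,N)$ be the supremum of those $c$ for which some estimator $g$, not necessarily coordinatewise, satisfies

$$R(g,\alpha)\le R(f,\alpha)-c\,J(\alpha)\qquad\text{for all }\alpha\in\mathbb R^N. \tag{12}$$

Let $\Omega=0.5671\ldots$ be the solution of $\Omega e^\Omega=1$.

**Theorem 4** *As $\varphi\to\infty$, $c^*(\varphi,N)\to1-\Omega=0.4328\ldots$, uniformly in $N$. For each $c<1-\Omega$ and all large $\varphi$, (12) is achieved by a coordinatewise rule that differs from hard thresholding only within $O(1/\varphi)$ of $\pm\varphi$.*

The proof, in Appendix D, replaces each jump by a logistic transition and two small bumps. Note that $R(f,0)\sim J(0)$ as $\varphi\to\infty$. At a large threshold, the risk of hard thresholding under the null model can therefore be cut by 43% while the risk also decreases at every other mean.

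## 6 Conclusion

For locally bounded estimators, the failure to be generalized Bayes can always be converted into an explicit improvement. For discontinuous posterior modes on well-conditioned designs, the improvement is at least proportional to the Dirac term of the extended Stein formula.

The corrected estimates are not claimed to be admissible. For general $X$ they need not keep the support of $\hat\alpha$, and computing them requires the global mode along lines through the data. When $P>N$ we prove strict domination, but no dimension-free bound on the gain. Such a bound under restricted eigenvalue conditions, and the analogue of Theorem 4 for $0<\nu<1$, remain open.

## A Proof of Theorem 1

*(b) implies (c).* The function (5) is bounded and compactly supported. Put $\varepsilon=\phi_0/(nC^2)$ and

$$\Gamma(\mu)=e^{-\|\mu\|^2/2}\int_Ee^{\mu\cdot z}\,dz\ \sum_k(e^{\mu\cdot u_k}+e^{\mu\cdot v_k})>0.$$

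In (3), write $\phi(y-\mu)=\phi(y)e^{\mu\cdot y-\|\mu\|^2/2}$ and substitute $y=z+x_k(s)$. For almost every $s$,

$$\frac{\partial}{\partial s}\{w_k(z,s)e^{\mu\cdot x_k(s)}\}=(v_k-u_k)\cdot\{\mu-f(z+x_k(s))\}\,w_k(z,s)e^{\mu\cdot x_k(s)}.$$

Integrating in $s$ and using (4), we find that the linear term of (3) is at most $-2\varepsilon\Gamma(\mu)$.

For the quadratic term, the Cauchy–Schwarz inequality gives

$$\|h(y)\|^2\phi(y)\le\frac{\varepsilon^2nC^2}{\phi_0}\sum_k\int_0^1 1_E(y-x_k(s))\,ds .$$

Since $e^{\mu\cdot x_k(s)}\le e^{\mu\cdot u_k}+e^{\mu\cdot v_k}$, this term is at most $\varepsilon\Gamma(\mu)$. Hence $D(h,\mu)\le-\varepsilon\Gamma(\mu)<0$.

*(c) implies (a).* Suppose that $f$ is the posterior mean for a prior $\pi$ with marginal density $m$. Fubini's theorem applies because $h$ is bounded with compact support. It gives $\int D(h,\mu)\,\pi(d\mu)=\int\|h\|^2m\ge0$, which contradicts (c).

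*(a) implies (b).* There are two cases.

First suppose that, for some triangle with vertices $x_1,x_2,x_3$, the circulation of $f$ around its translate by $z$ is nonzero on a set of $z$ of positive measure. Take $u_k=x_{k-1}$ and $v_k=x_k$, with indices modulo 3, and put $W_k=w_k(z,1)$. Choose a bounded set $E$ of positive measure on which $|W_1W_2W_3-1|$ is bounded away from zero. The linear system

$$b_kW_k-b_{k+1}=2,\qquad k=1,2,3,$$

has determinant $W_1W_2W_3-1$. Its solution is bounded on $E$ and satisfies (4) with equality.

Otherwise, every mollification of $f$ has zero circulation around every triangle, and so is a gradient. The potentials are locally uniformly Lipschitz. Passing to the limit gives $f=\nabla\Psi$ almost everywhere, with $\Psi$ locally Lipschitz. It also gives, for each $v$ and almost every $z$,

$$\int_0^1v\cdot f(z+sv)\,ds=\Psi(z+v)-\Psi(z). \tag{13}$$

We now use the theorem of Widder (1934) in its multivariate form (Berg, Christensen and Ressel 1984, Section 6.5). A continuous function $M$ on $\mathbb R^N$ is the Laplace transform of a positive measure if and only if every finite matrix $(M(x_i+x_j))_{i,j}$ is positive semidefinite.

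Apply this to $M=e^\Psi$. By (a), there are points $x_i$ and reals $a_i$ such that

$$\sum_{i,j}a_ia_jM(z+x_i+x_j)<0$$

at $z=0$, and hence on a closed ball around $0$. Use the $n$ segments from $0$ to $v_{ij}=x_i+x_j$. Let $E$ be this ball, with the null sets of (13) removed. For a constant $L>0$, put

$$b_{ij}(z)=(La_ia_j+1)\,M(z+v_{ij})/M(z).$$

The left side of (4) equals

$$L\Big(\sum_ia_ie^{\mu\cdot x_i}\Big)^2+\sum_{i,j}e^{\mu\cdot v_{ij}}-\sum_{i,j}b_{ij}(z).$$

For large $L$ we have $-\sum_{i,j}b_{ij}\ge n$ throughout $E$, and (4) follows. □

## B Proof of Theorem 2

Since the columns have unit norm, $\sum_j|\alpha_j|^\nu\ge\|X\alpha\|^\nu$. Comparison with the scalar problem then shows that $f(y)=0$ when $\|y\|<\varphi$.

*Part (i), $\nu<1$.* By Property 2 and (11), it is enough to show that $\eta=\eta_{1,z}$ has a jump whenever $\|z\|<\varphi$. This section vanishes near $0$, and $\eta(t)\ge t-\varphi$. Let $\tau>0$ be the right endpoint of its zero interval.

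Take $t>\tau$ and $y=z+tx_1$, so that $f(y)\ne0$. Comparing with $\alpha=0$ in (1) gives $y\cdot f(y)\ge\lambda\|f(y)\|^\nu$. Hence $\|f(y)\|^{1-\nu}\ge\lambda/\|y\|$.

Monotonicity gives $(y-y')\cdot f(y)\ge0$ whenever $\|y'-z\|<\varphi-\|z\|$. Therefore

$$t\,\eta(t)\ge(\varphi-\|z\|)\,\|f(y)\|.$$

Letting $t\downarrow\tau$ shows that $\eta(\tau+)>0$.

*Part (i), $\nu=1$.* The lasso residual is the projection of $y$ onto the polyhedron $\{u:\|X^{\mathrm T}u\|_\infty\le\lambda\}$ (Tibshirani and Taylor 2012). So each section is continuous and piecewise affine, with slopes in $[0,1]$.

For $\|z\|<\lambda$, let $\tau$ be the right endpoint of the zero interval of $\eta_{j,z}$, and let $s>0$ be the next slope. Let $d$ be the largest number $2^{-i}/(30B)$, $i\ge0$, for which the section is affine on both $[\tau-d,\tau]$ and $[\tau,\tau+3d]$. Take $t_0=\tau+d$. Since $\int_{-1}^2K=-1/2$, inequality (7) gives

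$$\gamma\ge sd^2/2-32s^2d^4>0.$$

Use (6) on these lines and $h=0$ on all others. Then (11) is strictly negative.

*Part (ii).* Property 2, (9) and (11) give

$$R(f,\mu)-R(\tilde f,\mu)\ge\frac{c_0}{\Lambda_+B^5}\int_{\mathcal J}\frac{\|X^{\mathrm T}\Delta\|_7^7}{\|\Delta\|}\,\phi(y-\mu)\,d\mathcal H^{N-1}(y). \tag{14}$$

At $y\in\mathcal J$, the traces $f^\pm$ are limits of fits at nearby points. By lower semicontinuity they equal $X\alpha$ and $X\alpha'$ for two minimizers of (1) at $y$. Put $\beta=\alpha-\alpha'$, so that $\Delta=X\beta$ and $\|\beta\|^2\le\|\Delta\|^2/\Lambda_-$.

Let $A$ be the set of indices at which the signs of $\alpha_j$ and $\alpha_j'$, taken in $\{-1,0,1\}$, differ. By (8), $|\beta_j|\ge\kappa$ on $A$. Outside $A$, either $\beta_j=0$ or both coefficients have the same nonzero sign. In the latter case (8) gives

$$|x_j\cdot\Delta|\le\lambda\nu(1-\nu)\kappa^{\nu-2}|\beta_j|=\frac\nu2|\beta_j|.$$

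Since $\sum_j\beta_j(x_j\cdot\Delta)=\|\Delta\|^2$, Hölder's inequality yields

$$\Big(1-\frac{\nu}{2\Lambda_-}\Big)\|\Delta\|^2\le\sum_{j\in A}\beta_j(x_j\cdot\Delta)\le\|X^{\mathrm T}\Delta\|_7\Big(\sum_{j\in A}|\beta_j|^{7/6}\Big)^{6/7}\le\|X^{\mathrm T}\Delta\|_7\Big(\frac{\|\Delta\|^2}{\kappa^{5/6}\Lambda_-}\Big)^{6/7}.$$

As $\Lambda_-\le1$, it follows that $\|X^{\mathrm T}\Delta\|_7^7\ge(\Lambda_--\nu/2)^7\kappa^5\|\Delta\|^2$. Inserting this in (14) completes the proof. □

## C Proof of Theorem 3

Fix $j$ and $z$, and write $\eta=\eta_{j,z}$ and $r(t)=t-\eta(t)$. The function $r$ is nondecreasing and 1-Lipschitz, with values in $[-\lambda,\lambda]$.

By (8), $\hat\alpha$ stays within a bounded distance of the least squares estimate. So $\hat\alpha_j\to\pm\infty$ as $t\to\pm\infty$. Hence there are $\tau_-<\tau_+$ such that $r=-\lambda$ on $(-\infty,\tau_-]$, $r=\lambda$ on $[\tau_+,\infty)$, and $|r|<\lambda$ in between.

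Between $\tau_-$ and $\tau_+$, the index $j$ is inactive. On each piece with constant active set $A$ and constant signs, $r'$ is the squared distance from $x_j$ to the span of $\{x_i:i\in A\}$. This is at least $\Lambda_-$. Thus

$$2\lambda\le\tau_+-\tau_-\le2\lambda/\Lambda_- .$$

Put

$$d=\min\Big(\frac\lambda2,\frac{\sqrt{\Lambda_-}}{30B}\Big),\qquad g=\frac{\Lambda_-^2d^3}{8000},\qquad \varepsilon=\min\Big(\lambda,\frac g2\Big),$$

and take $t_0=\tau_++d$. On $I$, we have $\eta'=1$ except on the first subinterval, where $\eta'\le1-\Lambda_-$. Also $\int K=0$, and $K$ is nonnegative on $[-2,-1]$ with integral $1/2$ there. So (7) gives

$$\gamma\ge\Lambda_-d^2/2-32d^4\ge\Lambda_-d^2/4.$$

Property 1 provides $h_1$ with $D(h_1,a)\le-g\,\phi(\tau_+-a)$ for every scalar mean $a$.

Let $h_2=\varepsilon1_{(\tau_+,\infty)}$ and $T\sim\mathrm N(a,1)$. Since $\eta(t)=t-\lambda$ for $t>\tau_+$,

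$$D(h_2,a)=(\varepsilon^2-2\varepsilon\lambda)\,\mathrm P(T>\tau_+)+2\varepsilon\,\phi(\tau_+-a).$$

Hence $D(h_1,a)+D(h_2,a)\le-\varepsilon\lambda\,\mathrm P(T>\tau_+)$.

Construct $h_3$ and $h_4$ at $\tau_-$ by reflection, and let $h_{j,z}$ be the average of the four corrections. By convexity, with $\Phi$ the Gaussian distribution function,

$$D(h_{j,z},a)\le-\frac{\varepsilon\lambda}4\,\mathrm P(T\notin[\tau_-,\tau_+])\le-\frac{\varepsilon\lambda}2\,\Phi(-\lambda/\Lambda_-).$$

By (11), the total gain is at least $P\varepsilon\lambda\Phi(-\lambda/\Lambda_-)/(2\Lambda_+)$.

Finally, by (8), the squared distance between the lasso fit and the least squares fit is at most $P\lambda^2/\Lambda_-$. So $R(f,X\alpha)\le2P(1+\lambda^2/\Lambda_-)$, and the theorem holds with

$$c=\frac{\varepsilon\lambda\,\Phi(-\lambda/\Lambda_-)}{4\Lambda_+(1+\lambda^2/\Lambda_-)}.\qquad\square$$

## D Proof of Theorem 4

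Let $\eta$ be scalar hard thresholding at $\varphi$. Both bounds use the logistic shape of a spike-and-slab posterior mean near its threshold, which is familiar from Johnstone and Silverman (2004).

*Upper bound.* Let $\pi=A\delta_0+e^{-\alpha^2/(2\sigma^2)}d\alpha$, with $A=1/\{\Omega\phi(\varphi)\}$, and let $p=\pi*\phi$. Average (12) over independent coordinates drawn from the normalized $\pi$. The Bayes rule is $y+p'/p$, so

$$2c\,\varphi\,p(\varphi)\le\int(\eta-y-p'/p)^2\,p\,dy .$$

Write $p=A\phi+p_1$. As $\sigma\to\infty$, we have $p_1\to1$ locally uniformly and $\int(p_1')^2/p_1=O(1/\sigma)$. Therefore

$$2c\,\varphi\,(1+\Omega^{-1})\le\int_{|y|<\varphi}\frac{y^2}{1+A\phi(y)}\,dy+\int_{|y|>\varphi}\frac{y^2A^2\phi(y)^2}{1+A\phi(y)}\,dy .$$

Substitute $|y|=\varphi+x/\varphi$, so that $A\phi(y)=\Omega^{-1}e^{-x-x^2/(2\varphi^2)}$. This exponent is at least $|x|/2$ on $-\varphi^2<x<0$, so dominated convergence applies. After division by $2\varphi$, the right side tends to

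$$\log(1+\Omega)+\Omega^{-1}-\log(1+\Omega^{-1})=\Omega^{-1}-\Omega .$$

Hence $\limsup_{\varphi\to\infty}\sup_Nc^*(\varphi,N)\le1-\Omega$.

*Lower bound: the limiting problem.* Let $F(x)=-1_{\{x<0\}}$, and define

$$G_k(\theta)=\int\{2k(x)(\theta-F(x))-k(x)^2\}\,e^{\theta x}\,dx .$$

Take $k_\infty(x)=-1/(1+\Omega e^x)-F(x)$. For $0<\theta<1$, the beta integral gives

$$G_{k_\infty}(\theta)=2+\frac1\theta-\Omega^{-\theta}(1+\theta)\frac{\pi}{\sin\pi\theta}.$$

By analyticity the formula holds on $(-1,1)$. For $\theta=-s$ with $0<s<1$, use $\pi/\sin\pi s\ge1/s$ and $\Omega^s=e^{-s\Omega}\ge1-s\Omega$. This gives

$$G_{k_\infty}(-s)\ge1-(1-s)\Omega.$$

Direct integration gives $G_{k_\infty}(-1)=1-\Omega$. So $G_{k_\infty}\ge1-\Omega$ on $[-1,0]$.

Fix a small $\varepsilon>0$, and let $k_L=k_\infty1_{[-L,L]}$. The term $2(1+\theta)\int_{-L}^0k_\infty e^{\theta x}dx$ of $G_{k_L}$ increases with $L$. All other terms converge uniformly on $[-1,0]$. By compactness, as in Dini's theorem, some $L$ satisfies $G_{k_L}>1-\Omega-\varepsilon$ on $[-1,0]$. By continuity the same holds on $[-1-a,a]$ for some $a>0$.

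To handle the remaining $\theta$, take $n>L$ and set

$$k=k_L+n^{-2}1_{[n,n+1]}-n^{-2}e^x1_{[-n-1,-n]} .$$

The three supports are disjoint, so

$$G_k(\theta)\ge G_{k_L}(\theta)+g_n(\theta)+g_n(-1-\theta),\qquad g_n(\theta)=n^{-2}(2\theta-n^{-2})\int_n^{n+1}e^{\theta x}dx .$$

We have $\inf_\theta g_n(\theta)\to0$ as $n\to\infty$. For large $n$, also $g_n(\theta)\ge n^{-2}\theta e^{n\theta}$ on $[a,\infty)$. On the other hand, $|G_{k_L}(\theta)|\le C_L(1+|\theta|)e^{L|\theta|}$.

For $n$ large enough, it follows that $G_k\ge1-\Omega-2\varepsilon$ on all of $\mathbb R$. The same bounds show that

$$G_k(\theta)\Big/\int_{-n-1}^{n+1}e^{\theta x}dx$$

tends to infinity as $|\theta|\to\infty$. Being continuous and positive, this ratio is bounded away from zero.

*Lower bound: finite thresholds.* Put $x=\varphi(y-\varphi)$ and $\theta=\alpha/\varphi-1$, and define

$$h(y)=\varphi\,k(x)\,e^{x^2/(2\varphi^2)}.$$

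For large $\varphi$, on the support of $h$,

$$\alpha-\eta(y)=\varphi\{\theta-F(x)\}-x_+/\varphi,\qquad \phi(y-\alpha)=\phi(\varphi-\alpha)\,e^{\theta x-x^2/(2\varphi^2)}.$$

Substituting in (3) gives, uniformly in $\alpha$,

$$-D(h,\alpha)=\varphi\,\phi(\varphi-\alpha)\Big\{G_k(\theta)+O(\varphi^{-2})\int_{-n-1}^{n+1}e^{\theta x}dx\Big\}.$$

For large $\varphi$ this is at least $(1-\Omega-3\varepsilon)\,\varphi\,\phi(\varphi-\alpha)$.

The reflected correction $-h(-y)$ has disjoint support and yields the term $\phi(\varphi+\alpha)$. Applying $\eta(y)+h(y)-h(-y)$ to every coordinate gives (12) with $c=1-\Omega-3\varepsilon$. □
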